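# Tilting vectors of set covering inequalities with coefficients in {0, 1, 2}: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** The tilting vectors of a valid inequality for the set covering polytope are the vectors orthogonal to every cover at which the inequality is tight. For inequalities with coefficients in $\{0,1,2\}$ and right-hand side 2, Lamothe, Contardo and Gruson found an explicit basis of these vectors, which extends the facet characterization of Balas and Ng. Their proof builds a maximum family of independent covers from spanning trees and odd cycles, and then computes the rank of a block matrix. We prove the same theorem by solving the defining equations directly, without any lemma or dimension count. The argument also applies to nonnegative real coefficients and a positive right-hand side, provided that each tight cover has at most two elements with a positive coefficient.

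**Keywords:** Set covering, tilting vectors, facets, bipartite graphs

## 1 Introduction

Let $\mathcal S$ be a family of subsets of a finite set $\mathcal E$. A *cover* is a subset of $\mathcal E$ that meets every member of $\mathcal S$, and the set covering problem asks for a smallest one. Equivalently, one minimizes $\sum_e x_e$ over the set covering polytope

$$\mathcal Q=\operatorname{conv}\Big\{x\in\{0,1\}^{\mathcal E} : \sum_{e\in S}x_e\geqslant 1 \text{ for all } S\in\mathcal S\Big\}.$$

Several works give criteria for a valid inequality to induce a facet of $\mathcal Q$. Cornuéjols and Sassano (1989) and Sassano (1989) considered binary coefficients. Balas and Ng (1989) settled the case of coefficients and right-hand side in $\{0,1,2\}$, and Sánchez-García et al. (1998) that of $\{0,1,2,3\}$.

An inequality that is not a facet can be rotated about its face until it touches more of the polytope. This is the tilting operation of Chvátal et al. (2013); see also Espinoza et al. (2010). Lamothe et al. (2023), hereafter LCG, describe the available rotations by a linear space of *tilting vectors*. Their paper culminates in its Theorem 9, an explicit basis of this space for the inequalities of Balas and Ng, which we take as their main theorem. The only earlier proof that we know is theirs. It finds a basis of the edge vectors of a graph, turns this basis into tight covers, adds two further families of covers, proves independence by column operations, and compares dimensions. Our numbering and comparisons refer to the 2023 report, as we have not seen the full text of the later journal version.

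The contributions of this note are the following:

- We give a short, self-contained proof of the whole of Theorem 9 of LCG, using none of the steps just listed. Two of the three families in the basis become a single family once loops are allowed in the graph. The expansion of a tilting vector can then be read from its coordinates, which proves spanning and independence together.
- We observe that the proof extends to nonnegative real coefficients and a positive right-hand side, when each tight cover has at most two elements with a positive coefficient.
- Under the standing assumptions of LCG, recalled in Section 2, we obtain their three general tilting theorems (Theorems 3–5) from one ratio test.

The ingredients are known. Solving for the equations of a face, rather than listing its points, is the standard indirect method of polyhedral theory (Nemhauser and Wolsey, 1988). We eliminate null coefficients as LCG do in proving their Theorem 6, a result that they do not use for their Theorem 9. Alternating signs along edges is the classical way to find the kernel of an unsigned incidence matrix (van Nuffelen, 1976; Godsil and Royle, 2001, Section 8.2). Our contribution is to combine these ideas on one graph with loops, and each step is proved here in full.

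Section 2 fixes the notation and Section 3 treats arbitrary coefficients. Section 4 proves the main theorem, with an argument that does not depend on Section 3. Section 5 concludes.

## 2 Notations and preliminaries

We write $\mathbb 1_A$ for the incidence vector of $A\subseteq\mathcal E$, and $\mathbb 1_e$ for $\mathbb 1_{\{e\}}$. For $v\in\mathbb R^{\mathcal E}$, let $v(A)=\sum_{e\in A}v_e$. Covers are identified with their incidence vectors when convenient. Every superset of a cover is a cover.

We keep the standing assumptions of LCG. The polytope $\mathcal Q$ is full-dimensional, and the inequality under study is $\alpha x\geqslant\gamma$, where $\alpha\geqslant0$ and $\gamma=\min_{x\in\mathcal Q}\alpha x>0$. A cover $c$ is *tight* if $\alpha(c)=\gamma$. The face $F$ induced by the inequality is the convex hull of the tight covers.

Let $E_p=\{e\in\mathcal E:\alpha_e=p\}$, and let $E_0^*$ be the set of elements of $E_0$ that lie in every tight cover. Adding elements of $E_0$ to a tight cover gives a tight cover.

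**Definition 1** (LCG)**.** A vector $\beta\in\mathbb R^{\mathcal E}$ is a *tilting vector* if $\beta(c)=0$ for every tight cover $c$. We denote by $T$ the space of tilting vectors.

Graphs may have loops. A graph with a loop is not bipartite, while a single node $e$ without a loop has the bipartition $(\{e\},\emptyset)$. In a connected bipartite graph the side of one node determines the side of every node, so the bipartition is unique up to order.

## 3 Tilting for arbitrary coefficients

This section gives the two general properties that motivate tilting vectors: they measure how far an inequality is from being a facet, and they can be used to enlarge its face.

### 3.1 The dimension of the face

The following is Theorem 2 of LCG, with the same linear algebra.

**Proposition 1.** *We have $\dim F+\dim T=|\mathcal E|-1$. In particular, $F$ is a facet if and only if $T=\{0\}$.*

**Proof.** The face $F$ lies in a hyperplane that misses the origin, so its linear span has dimension $\dim F+1$. The space $T$ is the orthogonal complement of this span. □

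### 3.2 Enlarging the face

Let $s(x)=\alpha x-\gamma$ be the slack of the inequality. LCG prove their Theorem 3 by a ratio test and treat their Theorems 4 and 5 separately. Stated for affine functions, the ratio test handles all three.

**Lemma 1.** *Let $g$ be an affine function that vanishes on the tight covers and is positive on some cover. Let $\eta$ be the minimum of $s(c)/g(c)$ over the covers with $g(c)>0$. Then $\eta>0$, and the inequality $s-\eta g\geqslant0$ is valid and induces a face of higher dimension than $F$.*

**Proof.** A cover with $g(c)>0$ is not tight, so $\eta>0$. The inequality holds at these covers by the choice of $\eta$, and at the others because $s\geqslant0$. Equality holds on $F$ and at a cover attaining the minimum, and this cover lies outside the hyperplane $s=0$. □

**Theorem 1** (LCG, Theorem 3)**.** *Suppose that each element belongs to some tight cover and is absent from another. For every nonzero $\beta\in T$, there are $\epsilon^+,\epsilon^->0$ such that $(\alpha+\epsilon^+\beta)x\geqslant\gamma$ and $(\alpha-\epsilon^-\beta)x\geqslant\gamma$ are valid and induce faces of higher dimension than $F$.*

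**Proof.** Some tight cover meets the support of $\beta$, and $\beta$ sums to zero on it. Hence $\beta$ has entries of both signs. Each entry is the value of $\beta$ on a cover, since $\beta_e=\beta(c\cup\{e\})$ for a tight cover $c$ that omits $e$. Lemma 1 therefore applies to $g(x)=-\beta x$ and to $g(x)=\beta x$. □

**Theorem 2** (LCG, Theorems 4 and 5)**.** *Let $e\in\mathcal E$, and let $(g,\beta)$ be either $(1-x_e,\ \alpha-\gamma\mathbb 1_e)$ or $(x_e,\ \mathbb 1_e)$. Let $\eta$ be the minimum of $s(c)$ over the covers with $g(c)=1$. The following are equivalent:*

(i) *$g$ vanishes on every tight cover;*

(ii) *$\beta\in T$;*

(iii) *$\eta>0$, and $s\geqslant0$ is the sum of the valid inequalities $\eta g\geqslant0$ and $s-\eta g\geqslant0$, the second of which induces a face of higher dimension than $F$.*

**Proof.** On covers, $g$ takes values in $\{0,1\}$, and the value 1 occurs because $\mathcal Q$ is full-dimensional. On tight covers, $\beta(c)$ equals $\gamma g(c)$ in the first case and $g(c)$ in the second, so (i) and (ii) are equivalent. Lemma 1 shows that (i) implies (iii). Finally, $\eta>0$ means that no cover with $g(c)=1$ is tight, which is (i). □

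## 4 Inequalities with coefficients in {0, 1, 2} and right-hand side 2

### 4.1 A basis of the tilting vectors

Let $\alpha\in\{0,1,2\}^{\mathcal E}$ and $\gamma=2$. The *2-cover graph* has node set $E_1$, and two distinct nodes $u,v$ are adjacent when $E_0\cup\{u,v\}$ is a cover. We first recall the facet characterization, and then state the main theorem, which implies it.

**Theorem 3** (Balas and Ng, 1989, in the form given by LCG)**.** *A valid inequality $\alpha x\geqslant2$ with $\alpha\in\{0,1,2\}^{\mathcal E}$ induces a facet of the full-dimensional polytope $\mathcal Q$ if and only if:*

0. *$E_0^*$ is empty;*
1. *no connected component of the 2-cover graph is bipartite;*
2. *$E_0\cup\{e\}$ is a cover for every $e\in E_2$.*

**Theorem 4** (Main theorem; LCG, Theorem 9)**.** *For a valid inequality $\alpha x\geqslant2$ with $\alpha\in\{0,1,2\}^{\mathcal E}$, the following vectors form a basis of $T$:*

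0. *$\alpha-2\cdot\mathbb 1_z$, for each $z\in E_0^*$;*
1. *$\mathbb 1_U-\mathbb 1_V$, for each bipartite component of the 2-cover graph, with sides $U$ and $V$;*
2. *$\mathbb 1_e$, for each $e\in E_2$ such that $E_0\cup\{e\}$ is not a cover.*

**Proof of Theorem 4.** Let $H$ be the 2-cover graph with each $e\in E_2$ added as a node, and with a loop at $e$ when $E_0\cup\{e\}$ is a cover. Since $c\cup E_0$ is tight whenever $c$ is, the edges of $H$, loops included, are exactly the sets $c\setminus E_0$ with $c$ tight. Families 1 and 2 together consist of one vector $\mathbb 1_U-\mathbb 1_V$ for each bipartite component of $H$.

The listed vectors belong to $T$. Indeed, a tight cover $c$ has $\alpha(c)=2$ and contains $E_0^*$, and the edge $c\setminus E_0$ has as many nodes in $U$ as in $V$.

We show that each $\beta\in T$ has exactly one expansion in the listed vectors. For $z\in E_0^*$, only $\alpha-2\cdot\mathbb 1_z$ is nonzero at $z$, so its coefficient must be $-\beta_z/2$. What remains to be expanded is

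$$w=\beta+\sum_{z\in E_0^*}\frac{\beta_z}{2}\,(\alpha-2\cdot\mathbb 1_z),\tag{1}$$

a tilting vector that vanishes on $E_0^*$. Any other $z\in E_0$ is omitted by some tight cover $c$. Then $c\cup\{z\}$ is also tight, so $w_z=w(c\cup\{z\})-w(c)=0$. Thus $w$ vanishes on $E_0$, and the equations $w(c)=0$ become

$$w_u=-w_v\quad\text{for every edge } uv \text{ of } H,\text{ loops included.}\tag{2}$$

By (2), $|w|$ is constant on each component of $H$. Where this constant is nonzero, the signs of $w$ form a bipartition of the component, so there $w$ is a multiple of $\mathbb 1_U-\mathbb 1_V$. Hence $w$ is a combination of the vectors $\mathbb 1_U-\mathbb 1_V$. The combination is unique because their supports are disjoint and nonempty. □

**Proof of Theorem 3.** The three conditions say that the three families of Theorem 4 are empty, that is, $T=\{0\}$. Apply Proposition 1. □

**Example.** Take $\mathcal E=\{1,\dots,5\}$, $\mathcal S=\{\{1,5\},\{2,4\},\{3,5\}\}$ and the inequality $x_2+x_3+x_4+2x_5\geqslant2$. The tight covers are $\{1,2,3\}$ and $\{1,3,4\}$. Hence $E_0^*=\{1\}$, and $H$ consists of the path $2,3,4$ and the loopless node 5. Each family contributes one vector:

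$$(-2,1,1,1,2),\qquad(0,1,-1,1,0),\qquad(0,0,0,0,1).$$

Proposition 1 gives $\dim F=1$, as expected of a face with two vertices.

### 4.2 Extending the argument to other coefficients

The proof of Theorem 4 used the values of the positive coefficients only to identify the sets $c\setminus E_0$ as the edges of a graph. This leads to the following statement, whose first part is Theorem 6 of LCG.

**Proposition 2.** *Let $\alpha\geqslant0$ be real and $\gamma>0$, and let $T_0$ be the space of tilting vectors that vanish on $E_0$.*

(i) *The vectors $\alpha-\gamma\mathbb 1_z$, $z\in E_0^*$, together with any basis of $T_0$, form a basis of $T$.*

(ii) *Suppose that every tight cover has at most two elements outside $E_0$. Let $H$ be the graph on $\mathcal E\setminus E_0$ whose edges are the sets $c\setminus E_0$ with $c$ tight, singletons being loops. Then the vectors $\mathbb 1_U-\mathbb 1_V$, one for each bipartite component of $H$ with sides $U$ and $V$, form a basis of $T_0$.*

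**Proof.** For $z\in E_0^*$, the vector $\alpha-\gamma\mathbb 1_z$ belongs to $T$ and is the only vector in (i) that is nonzero at $z$. Its coefficient in an expansion of $\beta\in T$ must be $-\beta_z/\gamma$. The remainder is (1) with $\gamma$ in place of 2, and it vanishes on $E_0$ for the same reasons as before. This proves (i).

In (ii), the sets $c\setminus E_0$ are nonempty because $\gamma>0$. A vector $w$ that vanishes on $E_0$ therefore belongs to $T$ exactly when it satisfies (2). The vectors $\mathbb 1_U-\mathbb 1_V$ satisfy (2), and the last paragraph of the proof of Theorem 4 expands every solution uniquely in them. □

The hypothesis of (ii) holds whenever all positive coefficients exceed $\gamma/3$. It also holds for inequalities of pitch at most 2, whose two smallest positive coefficients sum to at least $\gamma$ (see Bienstock and Zuckerberg, 2018).

## 5 Concluding remarks

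For coefficients in $\{0,1,2\}$ and right-hand side 2, the basis theorem of LCG comes down to two facts. An element with a null coefficient can be added to a tight cover at no cost, and a nonzero vector that changes sign along every edge of a connected graph defines a bipartition. No independent family of covers is needed, either for this theorem or for that of Balas and Ng.

The first fact holds for all nonnegative coefficients. The second no longer applies when a tight cover has three or more elements outside $E_0$. In that case, Proposition 2(i) reduces the description of $T$ to the kernel of a hypergraph incidence matrix, for which we do not give an explicit basis.

## References

Egon Balas and Shu Ming Ng. On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}. Mathematical Programming, 43:57–69, 1989.

Daniel Bienstock and Mark Zuckerberg. Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets. arXiv:1806.07435, 2018.

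Vašek Chvátal, William Cook, and Daniel Espinoza. Local cuts for mixed-integer programming. Mathematical Programming Computation, 5(2):171–200, 2013.

Gérard Cornuéjols and Antonio Sassano. On the 0, 1 facets of the set covering polytope. Mathematical Programming, 43:45–55, 1989.

Daniel Espinoza, Ricardo Fukasawa, and Marcos Goycoolea. Lifting, tilting and fractional programming revisited. Operations Research Letters, 38(6):559–563, 2010.

Chris Godsil and Gordon Royle. Algebraic Graph Theory. Springer, New York, 2001.

François Lamothe, Claudio Contardo, and Matthieu Gruson. Tilted inequalities and facets of the set covering polytope: a theoretical analysis. Les Cahiers du GERAD G–2023–10, 2023. Journal version in Discrete Applied Mathematics (HAL record hal-04874698).

George L. Nemhauser and Laurence A. Wolsey. Integer and Combinatorial Optimization. Wiley, New York, 1988.

Miguel Sánchez-García, María Inés Sobrón, and Begoña Vitoriano. On the set covering polytope: Facets with coefficients in {0, 1, 2, 3}. Annals of Operations Research, 81:343–356, 1998.

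Antonio Sassano. On the facial structure of the set covering polytope. Mathematical Programming, 44:181–202, 1989.

Cyriel van Nuffelen. On the incidence matrix of a graph. IEEE Transactions on Circuits and Systems, 23(9):572, 1976.
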